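# Exact Minimax Risk of Multiple Kernel Learning and a Strategy That Is Optimal for All Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of multiple kernel learning (MKL), including its leading constant, for arbitrary kernels and arbitrary monotone mixed norms. The $M$ kernels may be correlated and may have unrelated spectra. For Gaussian regression on any fixed design, the square root of the minimax risk equals the square root of an explicit max–min expression, up to an error $O(\sigma\sqrt{M/n})$. This order of error cannot be improved. The same expression gives the minimax $L_2$ risk under any random design when the kernels are bounded. We then construct one estimator that attains this risk on all mixed-norm balls simultaneously, so it requires no choice between sparse and dense regularization. For $\ell_p$-norms with $p\ge 2$ we prove more: on any fixed design, a kernel combination chosen before the responses are seen is minimax within a factor 30, whatever the values of $M$ and $n$.

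## 1 Introduction

Multiple kernel learning (Lanckriet et al., 2004) fits a sum $f=\sum_{m=1}^M f_m$ of functions from $M$ reproducing kernel Hilbert spaces (RKHSs). The usual estimators penalize a norm $\psi$ of the vector $(\|f_m\|_{\mathcal H_m})_m$. The $\ell_1$-norm produces sparse solutions, whereas denser norms often predict better in experiments. This raises two questions. How accurately can a function be learned from a given collection of kernels? Which regularization achieves that accuracy?

Global bounds of order $n^{-1/2}$ were given by Cortes et al. (2010). Faster rates were obtained for sparse targets by Koltchinskii and Yuan (2010) and Raskutti et al. (2012), and for $\ell_p$-MKL with uncorrelated kernels by Kloft and Blanchard (2012).

Our starting point is Suzuki (2011), who bounded the error for every norm $\psi$ under three conditions: polynomial spectral decay, incoherence of the RKHSs, and a sup-norm embedding. He proved a matching lower bound, up to constants, for isotropic norms and orthogonal copies of one RKHS. His upper bound favors $\ell_1$ when the RKHSs are equally complex, and it can favor dense norms otherwise. He did not obtain the minimax rate in the latter case, and he asked whether a term $M\log(M)/n$ in the bound could be improved. Later, Suzuki (2012) removed incoherence for a Bayesian estimator, and Yuan and Zhou (2016) found the rates of additive models on $\ell_q$-balls with $q\le1$. These results describe each kernel by a decay exponent. They do not give the constant or the effect of correlation.

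Sharper results exist for special classes. Pinsker (1980) found the exact constant for one ellipsoid, and Horowitz et al. (2006) obtained sharp results for classical additive models. Donoho et al. (1990) showed that linear estimators are minimax within a constant on orthosymmetric, quadratically convex sets. Juditsky and Nemirovski (2018) treated a much larger family, which includes our classes for $p\ge2$, at the price of a logarithmic factor. Zhang (2013) treated rank-one kernels and $p=1$, again up to a logarithm. For general convex sets, Neykov (2023) expressed the rate, up to constants, through local entropy. Pathak et al. (2024) treated one ellipsoid under random design, also up to a constant.

This paper makes three contributions.

- We give a formula for the minimax risk of every mixed-norm ball. It is exact to first order once the risk dominates the remainder terms. None of the three conditions above is needed.
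- We give one estimator that attains the formula for all norms and radii at once. On a fixed design its remainder is of order $M/n$, which answers Suzuki's question.
- For $p\ge2$ we remove the remainder from the upper bound and match it within a universal factor. For these classes and prediction loss, this removes the logarithm of Juditsky and Nemirovski.

The results are statistical. The estimator in the second item takes time exponential in $M$.

## 2 Preliminary

### 2.1 Problem Formulation

We observe $y_i=f^*(x_i)+\epsilon_i$ for $i=1,\dots,n$. The noise is i.i.d. $N(0,\sigma^2)$, independent of the design, and $\sigma>0$ is known. Put $\nu=\sigma^2/n$.

Let $\mathcal H_m$ be the RKHS of a kernel $k_m$, and let $\mathcal H=\bigoplus_m\mathcal H_m$. An element $f=(f_1,\dots,f_M)$ also stands for the function $\sum_mf_m$. Its *profile* is $r(f)=(\|f_m\|_{\mathcal H_m})_m$, and $\|f\|_{\ell_1}=\|r(f)\|_1$. For $r\in\mathbb R_+^M$ and a nonempty bounded set $\mathcal R\subset\mathbb R_+^M$, define
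$$\mathcal B(r)=\{f\in\mathcal H: r(f)\le r\},\qquad \mathcal F(\mathcal R)=\bigcup_{r\in\mathcal R}\mathcal B(r),\qquad R_1=\sup_{r\in\mathcal R}\|r\|_1 .$$
Inequalities between vectors are coordinatewise.

**Example ($\psi$-norm balls).** For a monotone norm $\psi$, the choice $\mathcal R=\{r\ge0:\|r\|_\psi\le R\}$ gives the $\psi$-norm ball, with $R_1\le R\|\mathbf 1\|_{\psi^*}$. This covers $\ell_p$-MKL, elasticnet-MKL, variable sparsity kernel learning and their weighted versions. Nonconvex sets $\mathcal R$ are allowed as well.

We consider two settings.

- *Fixed design.* The $x_i$ are arbitrary and the loss is $\|\hat f-f^*\|_n^2=n^{-1}\sum_i(\hat f-f^*)(x_i)^2$. The minimax expected loss over $\mathcal F(\mathcal R)$ is $\mathfrak M_n(\mathcal R)$.
- *Random design.* The $x_i$ are i.i.d. from an arbitrary law $\Pi$ and the loss is $\|\hat f-f^*\|_{L_2(\Pi)}^2$. The minimax expected loss is $\mathfrak M(\mathcal R)$.

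### 2.2 Notations and Assumptions

**Assumption 1.** Each $\mathcal H_m$ is separable, each $k_m$ is measurable, and $\sup_xk_m(x,x)\le1$.

This is our only standing assumption on the kernels. The letter $C$ denotes universal constants, and $\ell_n=\log^3(2n)\log(2M)$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros.

Let $S_m:\mathcal H_m\to L_2(\Pi)$ be the inclusion, and put $Sf=\sum_mS_mf_m$. Then $T_m=S_mS_m^*$ is the integral operator of $k_m$. Define
$$T_\theta=\sum_m\theta_mT_m,\qquad \varphi(\lambda)=(1-\lambda^{-1/2})_+,\qquad V(T)=\operatorname{tr}\varphi(T)^2 .$$
The function $\varphi$ is Pinsker's filter. Our central quantity is
$$P(r)=\inf_{\theta\in(0,\infty)^M}\Big\{\sum_{m=1}^M\frac{r_m^2}{\theta_m}+\nu V(T_\theta)\Big\},\qquad P(\mathcal R)=\sup_{r\in\mathcal R}P(r).\tag{1}$$

On a fixed design we replace $L_2(\Pi)$ by $(\mathbb R^n,\|\cdot\|_n)$ and write $P_n$ for (1). Then $T_m$ is the Gram matrix divided by $n$. In orthonormal coordinates the data are $y=Sf^*+\sqrt\nu Z$, with $Z$ standard Gaussian.

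The map $(a_m)\mapsto\sum_m\sqrt{\theta_m}S_ma_m$, multiplied by its adjoint, is $T_\theta$. Hence every bounded self-adjoint $A$ satisfies
$$\|(I-A)Sf\|^2\le\|(I-A)T_\theta(I-A)\|\sum_m\|f_m\|^2_{\mathcal H_m}/\theta_m.\tag{2}$$
For $A=\varphi(T_\theta)$ the operator norm in (2) is at most one. The two terms in (1) are therefore a bound on the squared bias of $\varphi(T_\theta)y$ and its variance.

## 3 Minimax Risk of $\psi$-norm MKL

**Theorem 1.** *Let $\mathcal R\subset\mathbb R_+^M$ be nonempty and bounded.*

*(a) On every fixed design,*
$$\Big|\sqrt{\mathfrak M_n(\mathcal R)}-\sqrt{P_n(\mathcal R)}\Big|\le C\sigma\sqrt{\frac Mn},\qquad \mathfrak M_n(\mathcal R)\ge\frac{P_n(\mathcal R)}{30}.$$

*(b) For every design distribution $\Pi$,*
$$\Big|\sqrt{\mathfrak M(\mathcal R)}-\sqrt{P(\mathcal R)}\Big|\le C\sigma\sqrt{\frac Mn}+CR_1\sqrt{\frac{\ell_n}{n}}.$$

Thus $\mathfrak M/P\to1$ along any sequence of problems with $nP/(\sigma^2M+R_1^2\ell_n)\to\infty$. The kernels, their number, the norm and $\Pi$ may all change with $n$.

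The upper bounds come from an estimator that does not know $\mathcal R$.

**Theorem 2.** *For $f^*\in\mathcal H$, let $r=r(f^*)$ and $M_0=\max\{1,\#\{m:r_m>0\}\}$.*

*(a) On every fixed design there is an estimator $\tilde f$ such that, for all $f^*$,*
$$\mathbb E\|\tilde f-f^*\|_n^2\le P_n(r)+C\nu M_0\log\Big(\frac{eM}{M_0}+\frac{P_n(r)}{\nu M_0}\Big).$$

*(b) For each $\varepsilon\in(0,1]$ there is an estimator $\hat f$, using only the data, the kernels, $\sigma$ and $\varepsilon$, such that for all $\Pi$ and all $f^*$,*
$$\mathbb E\|\hat f-f^*\|^2_{L_2(\Pi)}\le(1+\varepsilon)P(r)+\frac C\varepsilon\cdot\frac{\sigma^2M_0\log(eM/M_0)+\ell_n\|r\|_1^2}{n}.$$

Note that $M_0\log(eM/M_0)\le M$. The proofs are in Appendices B–E. The main step in the upper bound is to replace the unbounded family of non-commuting filters $\varphi(T_\theta)$ by few representatives. For variance at most $\nu v$, the number needed depends only on $v$ and $M$.

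The error in Theorem 1(a) has the right order in both directions.

**Proposition 3.** *There is $c_0>0$ with the following property. For arbitrarily large $M$, there are a design and kernels for which $\sqrt{\mathfrak M_n}-\sqrt{P_n}$ is at most $-c_0\sqrt{\nu M}$ on an $\ell_\infty$-ball and at least $c_0\sqrt{\nu M}$ on an $\ell_1$-ball.*

## 4 Analysis on Homogeneous and Inhomogeneous Settings

We now evaluate (1) under the conditions used by Suzuki (2011). Let $\mu_{l,m}=\lambda_l(T_m)$. Let $\kappa_M$ be the largest $\kappa\in[0,1]$ such that $\|\sum_mf_m\|_{L_2(\Pi)}^2\ge\kappa\sum_m\|f_m\|_{L_2(\Pi)}^2$ for all $f$. For exponents $s_m\in(0,1)$, put
$$\Psi(r)=\sum_{m=1}^M\nu^{\frac1{1+s_m}}\,r_m^{\frac{2s_m}{1+s_m}}.$$

**Lemma 4.**

*(a) If $\mu_{l,m}\le c\,l^{-1/s_m}$ for all $l,m$, then $P(r)\le\dfrac{2\max(c,1)}{1-\max_ms_m}\Psi(r)$.*

*(b) If $\mu_{l,m}\ge c'\,l^{-1/s_m}$ for all $l,m$, then $P(r)\ge\frac{\kappa_M}2\big(\min(c',1)\Psi(r)-\nu M\big)$.*

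Suppose both conditions hold, with $\kappa_M$ and $1-\max_ms_m$ bounded away from zero. Then the minimax rate on any $\psi$-norm ball is
$$\max\{\Psi(r): r\ge0,\ \|r\|_\psi\le R\},\tag{3}$$
as soon as this dominates the squared remainders of Theorem 1. This settles the inhomogeneous case.

If all $s_m$ equal $s$ and $\psi$ is isotropic, meaning $\|\mathbf 1\|_\psi\|\mathbf 1\|_{\psi^*}=O(M)$, then Hölder's inequality and a constant profile show that (3) has order
$$\nu^{\frac1{1+s}}M^{\frac{1-s}{1+s}}\big(R\|\mathbf 1\|_{\psi^*}\big)^{\frac{2s}{1+s}}.$$
This is Suzuki's homogeneous rate.

Formula (1) also records the effect of correlation. For orthogonal kernels, $P(r)$ is the sum of the $M$ single-kernel Pinsker risks. For identical kernels, it is one Pinsker risk at radius $\|r\|_1$. Theorem 1 covers these extremes and everything between them.

**Comparison with existing bounds.** Take $\sigma=1$. For free parameters $t_m>0$, Theorem 1 of Suzuki (2011) contains, up to constants, the term $\alpha_1^2+(\alpha_2/\alpha_1)^2\|r\|_\psi^2$, where
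$$\alpha_1^2=9\sum_mt_m^{-2s_m}/n,\qquad \alpha_2=3\big\|(s_mt_m^{1-s_m}/\sqrt n)_m\big\|_{\psi^*}.$$
That term is at least
$$\frac{\alpha_1^2}2+\alpha_2\|r\|_\psi\ \ge\ \sum_ms_m\Big(\frac{t_m^{-2s_m}}n+\frac{t_m^{1-s_m}r_m}{\sqrt n}\Big)\ \ge\ \big(\min_ms_m\big)\Psi(r).$$
The last step uses a geometric mean with weights $\frac{1-s_m}{1+s_m}$ and $\frac{2s_m}{1+s_m}$.

So the leading term of Theorem 2 is, up to a constant, below Suzuki's bound for every norm and every tuning. It can be smaller by a power of $M$, as for the profile $(1,0,\dots,0)$. The random-design remainder $\ell_n\|r\|_1^2/n$ has no counterpart in his bound, which instead requires the embedding condition and a lower bound on $n$.

## 5 Optimal Regularization Strategy

By Theorems 1 and 2, one procedure is first-order minimax on all balls whose risk dominates the remainders. It adapts the kernel weights to the data and applies Pinsker's filter. Even exact knowledge of the profile would not improve its worst-case risk to first order.

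For sufficiently dense norms, the weights need not depend on the responses at all.

**Theorem 5.** *Consider a fixed design. Suppose that $\mathcal R$ is compact and $\{(r_m^2)_m:r\in\mathcal R\}$ is convex, as for $\ell_p$-balls with $2\le p\le\infty$. Then*
$$P_n(\mathcal R)=\inf_{\theta\in(0,\infty)^M}\Big\{\max_{r\in\mathcal R}\sum_m\frac{r_m^2}{\theta_m}+\nu V(T_\theta)\Big\}.$$
*The objective is convex in $(1/\theta_m)_m$ and bounds the maximal risk of $\varphi(T_\theta)y$. Consequently, for all $M$ and $n$,*
$$P_n(\mathcal R)/30\le\mathfrak M_n(\mathcal R)\le P_n(\mathcal R).$$

In particular, linear estimators are minimax within a universal factor on every Minkowski sum of ellipsoids, and hence on every zonotope. No universal factor is possible for $p=1$: the proof of Proposition 3 shows that $\mathfrak M_n/P_n$ is unbounded there.

## 6 Generalization of the Loss Function

Consider a fixed design and a $\psi$-norm ball $\mathcal F=\mathcal F(\mathcal R)$ with $R>0$. Let $\Lambda$ be a compact operator from $\mathcal H$ to a Hilbert space, and let $\mathfrak M_\Lambda$ be the minimax squared error for estimating $\Lambda f^*$. Examples are the estimation of one component $f_1^*$ and prediction under a different input distribution.

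A linear map $L=(L_m)_m:\mathbb R^q\to\mathcal H$, with $q$ arbitrary, is *admissible for $r$* if $\|L_m\|_{\rm HS}\le r_m$ for all $m$. Let $b_\Lambda(L)$ be the Bayes risk under the prior $f=Lg$, with $g$ standard Gaussian. Put
$$P_\Lambda=\sup\{b_\Lambda(L):L\text{ admissible for some }r\in\mathcal R\},\qquad \omega=\sup\{\|\Lambda f\|:f\in\mathcal F,\ \|f\|_n^2\le\nu\}.$$
For prediction loss, $\omega^2\le\nu$, and $P_\Lambda=P_n(\mathcal R)$ by Lemma 7 below.

**Theorem 6.** *For every $\varepsilon\in(0,1]$,*
$$\big(\sqrt{P_\Lambda}-3\omega\sqrt M\big)_+^2\ \le\ \mathfrak M_\Lambda\ \le\ (1+\varepsilon)^2P_\Lambda+\frac{8M\omega^2}\varepsilon\log\frac{3e}\varepsilon .$$

Thus $\mathfrak M_\Lambda/P_\Lambda\to1$ whenever $P_\Lambda/(M\omega^2)\to\infty$.

## 7 Conclusion and Future Work

To first order, the minimax risk of MKL is the Pinsker risk of the best kernel combination for the hardest profile. This holds for correlated kernels with arbitrary spectra, and one estimator attains it for all norms.

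Three questions remain. The first is whether Theorem 2 can be achieved in time polynomial in $M$. The second is to find a comparable formula for $p<2$ when the risk is below $\sigma^2M/n$. The third is to treat unknown variance and non-Gaussian noise.

## Appendix A. Basic Propositions

We use the following known facts. Here $g$ and $Z$ are finite-dimensional standard Gaussian vectors.

**(F1)** For symmetric closed convex sets $C_m$, we have $\mathbb P(g\in\bigcap_mC_m)\ge\prod_m\mathbb P(g\in C_m)$ (Royen, 2014).

**(F2)** For an integrable convex function $h$, we have $\mathbb P(h(g)\le\mathbb Eh(g))\ge1/2$ (Kwapień, 1994).

**(F3)** If $h$ is $\omega$-Lipschitz, then $\operatorname{Var}h(g)\le\omega^2$ and $\mathbb Ee^{t(h(g)-\mathbb Eh(g))}\le e^{t^2\omega^2/2}$ for all real $t$.

**(F4)** For a bounded random vector $\xi$ independent of $Z$, let $\mathcal I(\xi)$ be the mutual information $I(\xi;\xi+Z)$. Then $\mathcal I(\xi)\le\mathbb E\|\xi\|^2/2$, and (Guo et al., 2005)
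$$\frac d{du}\mathcal I(\sqrt u\,\xi)=\tfrac12\,\mathbb E\big\|\xi-\mathbb E[\xi\mid\sqrt u\,\xi+Z]\big\|^2 .$$

**(F5)** Given $N$ vectors $e_i$ of norm at most one in a Hilbert space, the unit ball has a $u$-cover of log-size at most $C\log(2N)/u^2$ in the seminorm $\max_i|\langle\cdot,e_i\rangle|$. This is the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986).

**(F6)** If $h$ is $C^1$ and vanishes on $[0,1]$, then $\operatorname{tr}h(T_\theta)$ is continuous in $\theta\ge0$, and its derivative in $\theta_m$ is $\operatorname{tr}[T_mh'(T_\theta)]$. This is first-order perturbation theory, since locally only finitely many eigenvalues contribute.

The function $V(T_\theta)$ is continuous and nondecreasing in $\theta$. Therefore indices with $r_m=0$ or $T_m=0$ can be deleted without changing (1). On a fixed design we may normalize $\nu=1$ by dividing $y$ and $r$ by $\sqrt\nu$.

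## Appendix B. Lower Bounds

For $L:\mathbb R^q\to\mathcal H$, let $\Gamma=SLL^*S^*$ and $b(L)=\nu\operatorname{tr}[\Gamma(\nu+\Gamma)^{-1}]$. Minimizing a quadratic gives the two representations
$$b(L)=\min_A\big\{\|(I-A)SL\|_{\rm HS}^2+\nu\|A\|_{\rm HS}^2\big\}=\min_{0\preceq Q\preceq I}\big\{\|SL(I-Q)\|_{\rm HS}^2+\nu\|Q\|_{\rm HS}^2\big\}.\tag{4}$$
On a fixed design we write $b_n(L)$. It is the Bayes risk of the prior $Lg$.

**Lemma 7.** *$P(r)=\sup\{b(L):L\text{ admissible for }r\}$. The same holds for $P_n$ and $b_n$.*

*Proof.* Taking $A=\varphi(T_\theta)$ in (4) and using (2) gives $b(L)\le P(r)$.

For the converse, assume all $r_m>0$. Let $\theta$ minimize the objective in (1) over $(0,t]^M$, and write $T=T_\theta$. Since $(\varphi^2)'(\lambda)=\varphi(\lambda)\lambda^{-3/2}$, optimality gives
$$\nu\operatorname{tr}[T_m\varphi(T)T^{-3/2}]\le r_m^2/\theta_m^2,\quad\text{with equality if }\theta_m<t.\tag{5}$$
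Let $w$ be centered Gaussian with the finite-rank covariance $\nu\varphi(T)T^{-3/2}$, and put $f_m=\theta_mS_m^*w$. By (5), this defines an admissible $L$.

The covariance of $Sf=Tw$ is $\nu(T^{1/2}-I)_+$, so $b(L)=\nu\operatorname{tr}\varphi(T)$. Multiplying the equalities in (5) by $\theta_m$ and summing gives
$$\sum_mr_m^2/\theta_m\le\nu\operatorname{tr}[\varphi(T)(I-\varphi(T))]+\|r\|_2^2/t.$$
Hence $P(r)\le b(L)+\|r\|_2^2/t$. Let $t\to\infty$. ∎

**Lemma 8.** *Consider a fixed design and an $L$ admissible for $r$. Suppose $\|\Lambda f\|\le\omega$ whenever $f\in\mathcal B(r)$ and $\|f\|_n^2\le\nu$. Draw $f$ from the law of $Lg$ conditioned on $\mathcal B(r)$. Then every estimator $h(y)$ satisfies*
$$\mathbb E\|h(y)-\Lambda f\|\ge\sqrt{b_\Lambda(L)}-3\omega\sqrt M.$$

*Proof.* By (F1) and (F2), the event $E=\{Lg\in\mathcal B(r)\}$ has probability at least $2^{-M}$.

First work without conditioning on $E$. Given $y$, the vector $g$ is Gaussian with covariance $(I+L^*S^*SL/\nu)^{-1}$. If $\|u\|^2+\|Lu\|_n^2/\nu\le1$, then $Lu\in\mathcal B(r)$, and so $\|\Lambda Lu\|\le\omega$. Thus, given $y$, the error $D=\|h(y)-\Lambda Lg\|$ is an $\omega$-Lipschitz function of a standard Gaussian vector.

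Since $\mathbb E[D^2\mid y]\ge b_\Lambda(L)$, fact (F3) gives $\mathbb E[D\mid y]\ge\sqrt{b_\Lambda(L)}-\omega$. Put $W=\mathbb E[D\mid y]-D$. By Jensen's inequality and (F3),
$$e^{t\,\mathbb E[W\mid E]}\le2^Me^{t^2\omega^2/2}\qquad(t>0).$$
Therefore $\mathbb E[W\mid E]\le\omega\sqrt{2M\log2}$, and the claim follows. ∎

The next bound has no additive term. Its weights are a variant of those of Lewis (1978), and the factor $\sqrt{2/\pi}$ enters as in the little Grothendieck inequality.

**Lemma 9.** *On a fixed design, $\mathfrak M_n(\{r\})\ge P_n(r)/30$.*

*Proof.* Take $\nu=1$, and assume $r_m>0$ and $T_m\ne0$ for all $m$. Put $K=S\mathcal B(r)$, a symmetric compact convex set, and $\mathfrak m=\mathfrak M_n(\{r\})$.

*Step 1: choice of weights.* Let $h(0)=0$ and $h'(\lambda)=\varphi(\lambda)/\lambda$. Since $h(\lambda)\to\infty$, the function $\sum_mr_m^2/\theta_m+\operatorname{tr}h(T_\theta)$ has a minimizer in $(0,\infty)^M$. At this point, with $T=T_\theta$,
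$$r_m^2/\theta_m^2=\operatorname{tr}[T_m\varphi(T)T^{-1}],\qquad \beta:=\sum_mr_m^2/\theta_m=\operatorname{tr}\varphi(T).$$
As $V(T)\le\operatorname{tr}\varphi(T)$, we have $P_n(r)\le2\beta$. Put $A=I-\varphi(T)$. By (2), $\|Ax\|^2\le\beta$ for all $x\in K$.

*Step 2: the set $AK$ carries information of order $\beta$.* Let $z\sim N(0,\varphi(T))$ and $w=Az$. The covariance of $w$ is $\varphi(T)T^{-1}$, so $\mathbb E\|S_m^*w\|^2=r_m^2/\theta_m^2$. Define
$$\xi=\sum_mr_mS_mS_m^*w/\|S_m^*w\|\in K.$$
Every centered Gaussian vector $G$ satisfies $\mathbb E\|G\|\ge\sqrt{2/\pi}\,(\mathbb E\|G\|^2)^{1/2}$. Hence
$$\mathbb E\langle z,A\xi\rangle=\sum_mr_m\mathbb E\|S_m^*w\|\ge\sqrt{2/\pi}\,\beta.$$
Let $Y=A\xi+Z$. Apply the Donsker–Varadhan inequality to the law of $z$ given $Y$, with test function $t\langle z,Y\rangle$. For $t>0$ this gives
$$\mathcal I(A\xi)=I(z;Y)\ge t\,\mathbb E\langle z,Y\rangle-\tfrac{t^2}2\,\mathbb E\langle Y,\varphi(T)Y\rangle\ge t\sqrt{2/\pi}\,\beta-t^2\beta.$$
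So $\mathcal I(A\xi)\ge\beta/(2\pi)$.

*Step 3: removing the contraction $A$.* Let $\zeta\in K/3$ be independent of $\xi$, and put $Y_1=\xi+\zeta+Z$. With independent standard noise $Z'$, put $Y_2=AY_1+(I-A^2)^{1/2}Z'$. Then $Y_2$ is $A\xi+A\zeta$ plus standard Gaussian noise. Data processing and the chain rule give
$$I(\xi;Y_1)\ge I(\xi;Y_2)=I(\xi,\zeta;Y_2)-\mathcal I(A\zeta)\ge\mathcal I(A\xi)-\mathcal I(A\zeta).$$
Also $\mathcal I(A\zeta)\le\beta/18$ by (F4). Therefore
$$\mathcal I(\xi+\zeta)=\mathcal I(\zeta)+I(\xi;Y_1)\ge\mathcal I(\zeta)+\beta/10.$$
Let $\chi(t)$ be the supremum of $\mathcal I$ over random vectors in $tK$, which is finite. Since $\xi+\zeta\in\frac43K$, we obtain $\chi(4/3)-\chi(1/3)\ge\beta/10$.

*Step 4.* For any random vector in $K$, the derivative in (F4) is at most $\mathfrak m/(2\min(u,1))$. For $u\le1$ this follows from $\sqrt uK\subset K$. For $u\ge1$ it follows because the Bayes error decreases in $u$. Integrating over $[1/9,16/9]$ gives
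$$\chi(4/3)-\chi(1/3)\le\tfrac12(\log9+7/9)\,\mathfrak m\le\tfrac32\mathfrak m.$$
Thus $\mathfrak m\ge\beta/15\ge P_n(r)/30$. ∎

## Appendix C. Discretizing the Kernel Weights

In this appendix the $T_m$ are arbitrary positive semidefinite $n\times n$ matrices. The first lemma adapts the maximal-product argument of Lozanovskii (1969) from a norm to an intermediate eigenvalue.

**Lemma 10.** *Let $v\ge1$ be an integer and let $a,t>0$. The set $\{\theta\in(0,t]^M:\lambda_{v+1}(T_\theta)\le a\}$ is covered by at most $2^{16M}$ boxes $[0,\bar\theta]$ that satisfy $\lambda_{11v}(T_{\bar\theta})\le20a$.*

*Proof.* Rescale the matrices so that $a=1/10$. Put $N=10v$ and $T(x)=\sum_me^{x_m}T_m$. For a subspace $U$ with orthogonal projector $Q_U$, define
$$F_U(x)=\log\det(I+Q_UT(x)Q_U),\qquad G_N(x)=\max_{\dim U\le N}F_U(x)=\sum_{i\le N}\log\big(1+\lambda_i(T(x))\big).$$
The function $F_U$ has three properties.

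- It increases with $U$, by eigenvalue interlacing.
- It is convex in $x$. Indeed, by the Cauchy–Binet formula the determinant is a polynomial in $(e^{x_m})$ with nonnegative coefficients.
- It is submodular in $x$. Indeed, $\partial_mF_U=e^{x_m}\operatorname{tr}[Q_UT_mQ_U(I+Q_UT(x)Q_U)^{-1}]\ge0$ is nonincreasing in the other coordinates.

Take for $U$ the sum of the maximizing subspaces at $x\vee x'$ and $x\wedge x'$. The first and third properties give
$$G_N(x\vee x')+G_N(x\wedge x')\le G_{2N}(x)+G_{2N}(x').\tag{6}$$

Consider vectors $k\in\frac vM\{1,2,\dots\}^M$ with $\|k\|_1\le4v$. There are at most $2^{4M}$ of them. For each, let $x^k$ maximize $\langle k,x\rangle-G_N(x)$ over $x\le(\log t)\mathbf 1$. The maximum exists because $k>0$ and $G_N\ge0$. Differentiating in the feasible direction $-\mathbf 1$ shows that the eigenvalues of $T(x^k)$ satisfy $\sum_{i\le N}\lambda_i/(1+\lambda_i)\le4v$. Hence $\lambda_N(T(x^k))\le1$.

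Now let $\theta=e^x$ belong to the set. Let $U$ be a top eigenspace attaining $G_N(x)$, and put $d=\nabla F_U(x)$. Then $d\ge0$ and $\|d\|_1\le v+N/10=2v$. So one of our vectors $k$ satisfies $k\ge d+\frac vM\mathbf 1$. With $z=(x-x^k)_+$,
$$\langle k,z\rangle\le G_N(x\vee x^k)-G_N(x^k)\le G_N(x)-G_N(x-z)+N\le\langle d,z\rangle+N.$$
The first inequality is the optimality of $x^k$. The second is (6), because $G_{2N}-G_N$ is at most $N/10$ at $x$ and at most $N\log2$ at $x^k$. The third follows from $G_N\ge F_U$ and the convexity of $F_U$.

It follows that $\|z\|_1\le10M$. The integer vector $j=\lceil z\rceil$ thus has sum at most $11M$, so it takes at most $2^{12M}$ values. The point $\bar\theta=e^{x^k+j}$ satisfies $\theta\le\bar\theta\le e^{x^k}+e\theta$. By Weyl's inequality, $\lambda_{11v}(T_{\bar\theta})\le1+e/10\le2$. ∎

**Lemma 11.** *For each integer $v\ge M$ there is a set $\mathcal A_v$ of at most $(Cv/M)^{4M}$ matrices $0\preceq A\preceq I$ with the following property. For every $\theta\in(0,\infty)^M$ with $V(T_\theta)\le v$, some $A\in\mathcal A_v$ satisfies*
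$$\|(I-A)T_\theta(I-A)\|\le1+9M/v,\qquad \operatorname{tr}A^2\le V(T_\theta)+24M.\tag{7}$$

*Proof.* It suffices to treat $\theta\in(0,t]^M$ for each $t$. The resulting lists have bounded length and lie in a compact set, and (7) is closed in $A$. So a subsequential limit as $t\to\infty$ works for all $\theta$. Put $\eta=M/v\le1$.

*Step 1: reduction to low rank.* If $V(T_\theta)\le v$, then $\lambda_{4v+1}(T_\theta)\le4$. By Lemma 10, $\theta$ lies in one of at most $2^{16M}$ boxes $[0,\bar\theta]$ with $\lambda_{44v}(T_{\bar\theta})\le80$. For each box fix a projector $Q$ of rank at most $44v$ with $\|(I-Q)T_{\bar\theta}(I-Q)\|\le80$.

Divide the box into cells with side lengths $\bar\delta=\bar\theta/\lceil80/\eta^2\rceil$. Write $\theta=\theta^\circ+\delta$, where $\theta^\circ$ is the lower corner of its cell. Then $\|(I-Q)T_\delta(I-Q)\|\le\eta^2$. Put
$$K(\delta)=T_{\theta^\circ}+QT_\delta Q.$$
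The inequality $\|p+p'\|^2\le(1+\eta)\|p\|^2+(1+1/\eta)\|p'\|^2$, applied in the seminorm of $T_\delta$, gives
$$T_\theta\preceq(1+\eta)K(\delta)+2\eta I,\qquad K(\delta)\preceq(1+\eta)T_\theta+2\eta I.\tag{8}$$

*Step 2: rounding the degrees of freedom.* Within a cell, define
$$d_m(\delta)=\delta_m\operatorname{tr}[QT_mQ(I+K(\delta))^{-1}]\ge0.$$
Then $\sum_md_m(\delta)\le\operatorname{rank}Q\le44v$, and $d_m$ is nonincreasing in $\delta_j$ for $j\ne m$. Let $k$ be $d(\delta)$ rounded up to multiples of $\eta$. It takes at most $(C/\eta^2)^M$ values.

The set $\{\delta'\in[0,\bar\delta]:d(\delta')\le k\}$ is compact. By the monotonicity just noted, it is closed under coordinatewise maxima. So it has a greatest element $\delta^k$, and $\delta^k\ge\delta$.

Write $K=K(\delta)\preceq K'=K(\delta^k)$ and $X=(I+K)^{-1}-(I+K')^{-1}\succeq0$. Then
$$\operatorname{tr}X\le\operatorname{tr}[(I+T_{\theta^\circ})X]=\sum_md_m(\delta^k)-\sum_md_m(\delta)\le\eta M.\tag{9}$$

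*Step 3: the filter.* Put $\gamma=1+3\eta$ and $A=\varphi(K'/\gamma)$. This matrix depends only on the box, the cell and $k$, which gives the stated count. By (8),
$$\|(I-A)T_\theta(I-A)\|\le(1+\eta)\gamma+2\eta\le1+9\eta.$$

Also by (8), $\lambda_i(K)/\gamma\le\max\{\lambda_i(T_\theta),1\}$. Hence $V(K/\gamma)\le V(T_\theta)$. For $\gamma\le\lambda\le\lambda'$,
$$\big(\varphi(\lambda'/\gamma)-\varphi(\lambda/\gamma)\big)^2\le\gamma\Big(\frac1\lambda-\frac1{\lambda'}\Big)\le16\Big(\frac1{1+\lambda}-\frac1{1+\lambda'}\Big).$$
The outer inequality extends to all $0\le\lambda\le\lambda'$, by replacing both numbers with their maxima with $\gamma$. Sum it over the ordered eigenvalues of $K$ and $K'$, and use (9). The triangle inequality gives
$$(\operatorname{tr}A^2)^{1/2}\le V(T_\theta)^{1/2}+4M/\sqrt v.$$
Squaring proves (7). ∎

## Appendix D. Proof of Theorems 1(a) and 2(a)

Take $\nu=1$. We use $Q$-aggregation (Dai et al., 2014; Bellec, 2018), which Bellec and Yang (2020) applied to tuning one regularization parameter. The next lemma is a version of their results, proved here for completeness.

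**Lemma 12.** *Let $0\preceq A_j\preceq I$ be finitely many matrices, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. For $y=\mu+Z$, there is an estimator $\tilde\mu$ such that, for all $\mu$,*
$$\mathbb E\|\tilde\mu-\mu\|^2\le\min_k\big\{\mathbb E\|A_ky-\mu\|^2+25\log(1/\pi_k)\big\}.$$

*Proof.* Let $\tilde\mu=\sum_j\hat w_jA_jy$, where $\hat w$ minimizes over the simplex
$$H(w)=\tfrac12\Big\|y-\sum_jw_jA_jy\Big\|^2+\sum_jw_j\Big(\tfrac12\|y-A_jy\|^2+2\operatorname{tr}A_j+25\log\frac1{\pi_j}\Big).$$
Fix $k$. Optimality gives $H(e_k)\ge H(\hat w)+\frac12\|\tilde\mu-A_ky\|^2$. With $D_j=A_j-A_k$, this rearranges to
$$\|\tilde\mu-\mu\|^2-\|A_ky-\mu\|^2\le25\log\frac1{\pi_k}+\sum_j\hat w_j\Big(W_j-25\log\frac1{\pi_j}\Big),$$
where $W_j=2\langle Z,D_jy\rangle-2\operatorname{tr}D_j-\frac12\|D_jy\|^2$. The sum is at most $25\log\sum_j\pi_je^{W_j/25}$. By Jensen's inequality it suffices to show $\mathbb Ee^{tW_j}\le1$ for $t=1/25$.

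Diagonalize $D_j$. Consider a coordinate with eigenvalue $d\in[-1,1]$ and mean $u$, and put $a=t(2d-d^2/2)$. Its contribution to $\log\mathbb Ee^{tW_j}$ is
$$-\tfrac12\log(1-2a)-2td+\frac{t^2(2d-d^2)^2u^2}{2(1-2a)}-\frac{td^2u^2}2 .$$
Since $|a|\le1/10$, we have $-\frac12\log(1-2a)\le a+2a^2$. So the contribution is at most $d^2(12.5t^2-t/2)+d^2u^2(9t^2-t/2)\le0$. ∎

*Proof of Theorem 2(a).* For each nonempty $J\subset\{1,\dots,M\}$ and each integer $0\le j\le\lceil\log_2(n+1)\rceil$, apply Lemma 11 to the kernels in $J$ with $v=2^j|J|$. Spread the weight $2^{-|J|-j-1}\binom M{|J|}^{-1}$ uniformly over the resulting matrices. Let $\tilde f$ be the aggregate of all of them given by Lemma 12.

Fix $f^*$, and take $J$ of size $M_0$ containing the support of $r$. Choose $\theta\in(0,\infty)^J$ whose objective in (1) is at most $P_n(r)+1$. Let $v=2^jM_0$, with $j\ge0$ minimal subject to $v\ge P_n(r)+1$. This $j$ is available because $P_n(r)\le n$.

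By (2) and (7), some $A$ in the corresponding list has risk at most
$$(1+9M_0/v)\sum_{m\in J}r_m^2/\theta_m+V(T_\theta)+24M_0\le P_n(r)+34M_0.$$
Since $v/M_0\le2(1+P_n(r)/M_0)$, its weight $\pi$ satisfies $\log(1/\pi)\le CM_0\log(eM/M_0+P_n(r)/M_0)$. Lemma 12 finishes the proof. ∎

*Proof of Theorem 1(a).* Restore $\nu$. Since $\log(1+x)\le\sqrt x$, Theorem 2(a) implies
$$\big(\mathbb E\|\tilde f-f^*\|_n^2\big)^{1/2}\le\sqrt{P_n(r)}+C\sqrt{\nu M_0\log(eM/M_0)}.\tag{10}$$
As $P_n$ is nondecreasing in $r$, this gives the upper bound. Lemmas 7 and 8, with $\Lambda=S$ and $\omega=\sqrt\nu$, give $\sqrt{\mathfrak M_n}\ge\sqrt{P_n}-3\sqrt{\nu M}$. Lemma 9 gives $\mathfrak M_n\ge P_n/30$. ∎

## Appendix E. Proof of Theorems 1(b) and 2(b)

Define
$$\Delta=\sup_{\|f\|_{\ell_1}\le1}\big|\|f\|_n-\|f\|_{L_2(\Pi)}\big|,\qquad \rho^2=\ell_n/n.$$
The next lemma follows the sup-norm chaining method of Rudelson and Vershynin (2008); see also Srebro et al. (2010).

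**Lemma 13.** *$\mathbb E\Delta^4\le C\rho^4$.*

*Proof.* Let $\|\cdot\|_n'$ be the norm on an independent sample $x_{n+1},\dots,x_{2n}$. The triangle inequality in $L_2$ and Jensen's inequality give $\mathbb E\Delta^4\le\mathbb E\sup_f|\|f\|_n-\|f\|_n'|^4$.

Condition on the $2n$ points and swap each pair $(x_i,x_{n+i})$ according to an independent sign $\tau_i$. Let $\mathcal U\subset[-1,1]^{2n}$ be the set of evaluation vectors of functions with $\|f\|_{\ell_1}\le1$. For the vector $a$ of $f$,
$$\sqrt n\,\big|\|f\|_n-\|f\|_n'\big|\le\min\{\|a\|_2,\ |X_a|/\|a\|_2\},\qquad X_a=\sum_{i\le n}\tau_i(a_i^2-a_{n+i}^2).$$

We first cover $\mathcal U$ in sup-norm at scale $u\le1$. Write $f=\sum_m\theta_mg_m$, with $\theta$ in the simplex and $\|g_m\|_{\mathcal H_m}\le1$. Sample $j=\lceil C\log(2n)/u^2\rceil$ indices from $\theta$. By Hoeffding's inequality, some realization of the average $\sum_m\theta_m'g_m$ is within $u/2$ of $f$ at all $2n$ points.

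There are at most $M^j$ choices of $\theta'$. The average lies in the unit ball of the RKHS of $\sum_m\theta'_mk_m$, a kernel bounded by one. By (F5), the log-covering number of $\mathcal U$ is at most $C\log(2n)\log(2M)/u^2$.

On $\{a\in\mathcal U:\|a\|_2\le t\}$, the increments $X_a-X_{a'}$ are sub-Gaussian with scale $Ct\|a-a'\|_\infty$. They are also bounded by $3t\sqrt n\|a-a'\|_\infty$. Dudley's chaining bound, stopped at scale $n^{-1/2}$, gives $\sup|X_a|\le Ct(\sqrt{\ell_n}+\sqrt x)$ with probability at least $1-2e^{-x}$. Take a union bound over the dyadic $t\in[1,2\sqrt{2n}]$ and integrate the tail. ∎

**Lemma 14.** *If $L$ is admissible for $r$, then $|\sqrt{b_n(L)}-\sqrt{b(L)}|\le\Delta\|r\|_1$. Consequently $|\sqrt{P_n(r)}-\sqrt{P(r)}|\le\Delta\|r\|_1$.*

*Proof.* For $0\preceq Q\preceq I$, Minkowski's inequality gives $(\mathbb E\|L(I-Q)g\|_{\ell_1}^2)^{1/2}\le\|r\|_1$. So the empirical and population values of $\|SL(I-Q)\|_{\rm HS}$ differ by at most $\Delta\|r\|_1$. Use the second formula in (4), and then Lemma 7. ∎

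*Proof of Theorem 2(b).* Compute $\tilde f$ on the observed design, and let
$$\hat f\in\arg\min_{f\in\mathcal H}\Big\{\|f-\tilde f\|_n^2+\frac{\rho^2}\varepsilon\|f\|_{\ell_1}^2\Big\}.$$
By the representer theorem this problem is finite-dimensional. All choices can be made measurably, since their defining conditions are semialgebraic in $y$ and the Gram matrices.

Comparing $\hat f$ with $f^*$ and using strong convexity of the first term gives
$$\|\hat f-f^*\|_n^2+\frac{\rho^2}\varepsilon\|\hat f\|_{\ell_1}^2\le W:=\|\tilde f-f^*\|_n^2+\frac{\rho^2}\varepsilon\|r\|_1^2 .$$
By the Cauchy–Schwarz inequality,
$$\|\hat f-f^*\|_{L_2(\Pi)}\le\|\hat f-f^*\|_n+\Delta\|\hat f\|_{\ell_1}+\Delta\|r\|_1\le\sqrt{(1+\varepsilon\Delta^2/\rho^2)W}+\Delta\|r\|_1.$$
Thus the squared error is at most $(1+\varepsilon)(1+\varepsilon\Delta^2/\rho^2)W+2\Delta^2\|r\|_1^2/\varepsilon$. By (10) and Lemma 14,
$$\mathbb E[W\mid x_1,\dots,x_n]\le(1+\varepsilon)P(r)+\frac C\varepsilon\Big(\nu M_0\log\frac{eM}{M_0}+(\Delta^2+\rho^2)\|r\|_1^2\Big).$$
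Taking expectations and applying Lemma 13 proves the bound with leading factor $1+C\varepsilon$. Finally, rescale $\varepsilon$. ∎

*Proof of Theorem 1(b).* For the upper bound, apply Theorem 2(b) with $\varepsilon^2=\min\{1,(\nu M+\rho^2R_1^2)/P(\mathcal R)\}$.

For the lower bound, take $r\in\mathcal R$, an admissible $L$, and the prior of Lemma 8. This prior does not depend on the design. The posterior mean $\bar f$ minimizes the Bayes risk and lies in $\mathcal B(r)$. Hence
$$\|\bar f-f\|_{L_2(\Pi)}\ge\|\bar f-f\|_n-2\Delta\|r\|_1.$$
Apply Lemmas 8 and 14 conditionally on the design. This gives
$$\sqrt{\mathfrak M(\mathcal R)}\ge\mathbb E\|\bar f-f\|_{L_2(\Pi)}\ge\sqrt{b(L)}-3\sqrt{\nu M}-3R_1\mathbb E\Delta.$$
Take the supremum over $L$ and $r$, and use Lemmas 7 and 13. ∎

## Appendix F. Proofs of the Remaining Results

### F.1 Proof of Proposition 3

Take $n=M$, $\sigma=1$ and $k_m(x_i,x_j)=1\{i=j=m\}$. Then (1) gives $P_n(r)=\nu\sum_mr_m^2/(1+r_m^2)$.

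On the unit $\ell_\infty$-ball, $P_n=\nu M/2$. The estimate $y_m/2$ has risk at most $1/2$ for each mean in $[-1,1]$. Clipping it to $[-1,1]$ strictly reduces the risk at every such mean. By continuity and compactness, $\mathfrak M_n\le(1/2-c_1)\nu M$ for some $c_1>0$.

Next let $q$ divide $M$, and take the $\ell_1$-ball of radius $R=(M/q)\sqrt{\log q}$. Since $r^2/(1+r^2)\le r/2$, we have $P_n\le\nu R/2$. In each block of $q$ coordinates, independently place one spike of height $\sqrt{\log q}$ at a uniform position. The information about each position is at most $\frac12\log q$. For large $q$, Fano's inequality gives $\mathfrak M_n\ge c_2\nu(M/q)\log q$, with $c_2>0$ universal. Hence $\mathfrak M_n/P_n\ge2c_2\sqrt{\log q}$, and a large fixed $q$ proves the claim. ∎

### F.2 Proof of Lemma 4

(a) We have $V(T)\le\operatorname{tr}\min(T,1)$. The right side is the minimum of $\operatorname{rank}Q+\operatorname{tr}[(I-Q)T]$ over finite-rank projectors $Q$. It is subadditive in $T$, as one sees by taking the sum of the minimizing subspaces. Therefore
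$$V(T_\theta)\le\sum_m\sum_l\min(1,c\theta_ml^{-1/s_m})\le\sum_m\frac{(c\theta_m)^{s_m}}{1-s_m}.$$
Choose $\theta_m$ so that $r_m^2/\theta_m=\nu(c\theta_m)^{s_m}$.

(b) Let $e_{l,m}$ be orthonormal eigenfunctions of $T_m$, and put $d_m=\lfloor(c'r_m^2/\nu)^{s_m/(1+s_m)}\rfloor$. The prior $f_m=\sqrt\nu\sum_{l\le d_m}g_{l,m}e_{l,m}$ is admissible, since $\nu\sum_{l\le d_m}\mu_{l,m}^{-1}\le r_m^2$. The Gram matrix of the selected eigenfunctions is at least $\kappa_MI$. So $b(L)\ge\frac{\kappa_M}{1+\kappa_M}\nu\sum_md_m$, and Lemma 7 applies. ∎

### F.3 Proof of Theorem 5

Put $u_m=1/\theta_m$. We claim that
$$V(T_\theta)=\min\Big\{\|A\|_{\rm HS}^2:\ \|(I-A)Sf\|^2\le\sum_mu_m\|f_m\|_{\mathcal H_m}^2\ \text{for all }f\Big\}.$$
The constraint says $\|(I-A)T_\theta^{1/2}\|\le1$. In an eigenbasis of $T_\theta$ it forces $|A_{ii}|\ge\varphi(\lambda_i)$. The matrix $\varphi(T_\theta)$ is feasible, so the claim holds.

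The constraint is jointly convex in $(A,u)$, so $V$ is convex in $u$. The objective in (1) is affine in $(r_m^2)_m$, which ranges over a compact convex set. Sion's minimax theorem therefore exchanges the supremum and the infimum. Inequality (2) gives the risk bound, and Lemma 9 gives the lower bound. ∎

### F.4 Proof of Theorem 6

The lower bound follows from Lemma 8.

For the upper bound, note that the image of $\mathcal F$ under $(S,\Lambda)$ is compact. By the minimax theorem of decision theory, it suffices to bound the Bayes risk of each finitely supported prior on $\mathcal F$.

Let $r^*$ maximize $\prod_mr_m$ on $\mathcal R$. First-order optimality gives $\sum_mr_m/r_m^*\le M$ on $\mathcal R$. Give $f$ the label
$$J=\big(\lceil r_m(f)/(\varepsilon r_m^*)\rceil\big)_m.$$
Its coordinates sum to at most $2M/\varepsilon$, so its entropy is at most $H=M\log(3e/\varepsilon)$. All $f$ with a given label lie in the box with radii $\varepsilon J_mr_m^*\le r_m(f)+\varepsilon r_m^*$. These radii have $\psi$-norm at most $(1+\varepsilon)R$.

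For $s\in(0,1]$, let $y_s=\sqrt s\,Sf+\sqrt\nu Z$ and $u_s=\mathbb E[f\mid y_s,J]-\mathbb E[f\mid y_s]$. Applying (F4) with and without conditioning on $J$ gives
$$\frac d{ds}I(J;y_s)=\frac{\mathbb E\|u_s\|_n^2}{2\nu}.$$
Since $0\le I(J;y_s)\le H$, some $s\in[1/(1+\varepsilon),1]$ satisfies $\mathbb E\|u_s\|_n^2\le4\nu H/\varepsilon$. As $u_s\in2\mathcal F$, the definition of $\omega$ gives
$$\mathbb E\|\Lambda u_s\|^2\le\omega^2\,\mathbb E\max\{4,\|u_s\|_n^2/\nu\}\le8\omega^2H/\varepsilon.$$

Given $J$, the second moment operator of $f$ has the form $LL^*$, where $L/(1+\varepsilon)$ is admissible for a profile in $\mathcal R$. The risk of a linear estimator depends only on this operator. The effective noise variance is $\nu/s\le(1+\varepsilon)^2\nu$. By scaling, the Bayes risk given $(y_s,J)$ is at most $(1+\varepsilon)^2P_\Lambda$.

By orthogonality, the Bayes risk given $y_s$ alone is larger by exactly $\mathbb E\|\Lambda u_s\|^2$. Finally, $y_s$ can be simulated from the data, so the actual Bayes risk is no greater than this. ∎

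## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*.

Cortes, C., Mohri, M. and Rostamizadeh, A. (2010). Generalization bounds for learning kernels. *ICML*.

Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. *Electron. J. Stat.* 8.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* 12.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.

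Kloft, M. and Blanchard, G. (2012). On the convergence rate of $\ell_p$-norm multiple kernel learning. *JMLR* 13.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces* 9.

Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L. and Jordan, M. (2004). Learning the kernel matrix with semidefinite programming. *JMLR* 5.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Lozanovskii, G. Ya. (1969). On some Banach lattices. *Siberian Math. J.* 10.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.

Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97.

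Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR* 13.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS*.

Suzuki, T. (2011). Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781.

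Suzuki, T. (2012). PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. *COLT*.

Yuan, M. and Zhou, D.-X. (2016). Minimax optimal rates of estimation in high dimensional additive models. *Ann. Statist.* 44.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.* 41.
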